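# Which compound Markov counting processes are Cox processes? A classification for noises with a continuous part and undecidability in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** White noise on the rate of a Poisson process produces a compound Markov counting process. We study the converse problem: which time homogeneous, non-explosive Markov counting processes are Poisson processes with a random rate, that is, Cox processes? The noise may be arbitrarily dependent over time and between event types. We give a complete answer when, with positive probability, every component of the integrated noise has a nonzero continuous part. The infinitesimal probabilities then obey a Lévy–Khintchine formula whose parameters are unique up to scale, and the noise is explicit. In one dimension, such a noise is white whenever it is stationary. For purely atomic noise the formula can fail, and no effective criterion can replace it. Given a rational function $R$, it is undecidable whether the univariate process with infinitesimal probabilities $R(2^{-n},2^{-n-k})/k!$ is a Cox process.

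**Keywords:** Markov counting process; Cox process; environmental stochasticity; simultaneous events; Lévy–Khintchine formula; undecidability

## 1. Introduction

Counts recorded over time often vary more than a Poisson model allows. One explanation is that events influence each other or arrive in groups. Another is that independent events respond to a fluctuating environment. The difficulty of separating these explanations was already discussed by Feller [10]. Each has a standard mathematical form. In a *Markov counting process* (MCP), the current count determines the rate of each possible increment. In a *Cox process* [8], the events form a Poisson process once a random rate, which we call the *noise*, has been given. This paper concerns the intersection of the two classes.

An MCP is *compound* if several events can occur at once, and *simple* otherwise. Bretó and Ionides [5], building on [4], proved under moment conditions that an MCP is infinitesimally over-dispersed exactly when it is compound. They constructed compound MCPs by placing Lévy white noise on the rates of simple ones. They expected that other noises would generally lose the Markov property, and they left dependence between noises aside. Further constructions, including dependent ones, appear in [2, 3, 17]. These papers start from a chosen noise or family of rates. They do not determine which noises lead to an MCP, or which compound MCPs can be explained by noise.

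Analogous questions have been answered for other classes of processes. Kingman [14] found the renewal processes that are Cox. Clifford and Wei [6] identified the deaths in a linear population model with a Cox process. A recent preprint [19] shows that a stationary univariate linear Hawkes process with a continuous nonzero kernel is Cox exactly when the kernel is exponential. Like the present paper, it uses the positivity of moments of the noise. Among Markov processes, the classical Cox examples are subordinated Poisson processes, the linear birth process [13] and, if time inhomogeneity is allowed, mixed Poisson processes [12]. We know of no earlier classification for compound MCPs.

Our first goal is such a classification, for any finite number of event types. Say that a noise *has a background* if, with positive probability, none of its components is purely atomic. Theorem 4 shows that a time homogeneous, non-explosive MCP is generated by a noise with a background if, and only if, its infinitesimal probabilities and total rate have the form

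$$q(n,k)=\frac{m_{n+k}}{m_n}\Big[\sum_j b_j\mathbb I\{k=e_j\}+\int \frac{a^n\beta^k}{k!}\,d\nu\Big],\qquad \lambda(n)=\lambda(0)+\gamma\cdot n+\int(1-a^n)\,d\nu .$$

Here $(m_n)$ is a positive moment sequence, $\nu(da,d\beta)$ is a Lévy measure, $\gamma\ge0$ and all $b_j>0$. We assume no Markov property, independence or stationarity for the noise. Its structure is a conclusion of the theorem. With $b=0$ the formula still gives Cox processes, among them the Poisson gamma and negative binomial gamma processes of [5].

Our second goal is to understand purely atomic noise, which is the only remaining case for a single event type. Here the formula is no longer necessary. Moreover, Theorem 6 shows that no algorithm can recognize the Cox processes, even among univariate MCPs whose rates are bounded and given by an explicit rational expression.

Section 2 transfers the Markov property from the counts to the noise. Section 3 proves the classification and gives examples. Section 4 proves undecidability. Section 5 discusses the interpretation and limits of the results. Two auxiliary proofs are in the appendices.

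## 2. Markov counting processes directed by noise

Fix the number $d\ge1$ of event types, and let $\mathbb N=\{0,1,\dots\}$. Products, quotients and exponentials of vectors are taken coordinatewise, and $x\cdot y$ is the scalar product. We write $x^n=\prod_j x_j^{n_j}$ with $0^0=1$, $n!=\prod_j n_j!$ and $|x|=\sum_j|x_j|$. The unit vectors are $e_1,\dots,e_d$.

Throughout, an *MCP* is a time homogeneous, non-explosive Markov chain $\{N(t)\}$ on $\mathbb N^d$ with $N(0)=0$. It moves from $n$ to $n+k$, for $k\in\mathbb N^d\setminus\{0\}$, at rate $q(n,k)$, and $\lambda(n)=\sum_kq(n,k)$ is finite. As in [5], the $q(n,k)$ are called *infinitesimal probabilities*. The transition probabilities are $p_t(n,n')$. A state $n$ is *accessible* if $p_t(0,n)>0$ for some, and hence every, $t>0$.

A path on $(0,T]$ is described by jump times $t_1<\dots<t_r$ and jump sizes $k_1,\dots,k_r$. Put $n_i=k_1+\dots+k_i$ and $n(s)=\sum_{t_i\le s}k_i$. The law of the path of an MCP is

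$$\prod_{i=1}^r q(n_{i-1},k_i)\,\exp\Big\{-\int_0^T\lambda(n(s))\,ds\Big\}\,dt_1\cdots dt_r. \tag{1}$$

A *noise* is a vector $\Lambda=(\Lambda_1,\dots,\Lambda_d)$ of random measures on $(0,\infty)$ such that $\|\Lambda\|_t=\sum_j\Lambda_j(0,t]$ is finite for all $t$. A counting process is *Cox*, *directed by* $\Lambda$, if given $\Lambda$ its components are independent Poisson processes with mean measures $\Lambda_j$. An atom of size $y$ thus produces a Poisson$(y)$ number of simultaneous events.

Write $\Lambda=\Lambda^c+\Lambda^a$ for the decomposition into non-atomic and atomic parts. The noise *has a background* if $P(\Lambda^c_j\ne0\text{ for all }j)>0$.

Given $\Lambda$, the law of the path of a Cox process on $(0,T]$ is

$$\exp\{-\|\Lambda\|_T\}\prod_{i=1}^rM_{k_i}(dt_i),\qquad M_k=\sum_j\mathbb I\{k=e_j\}\Lambda_j^c+\sum_{s}\frac{\Lambda(\{s\})^k}{k!}\,\delta_s. \tag{2}$$

It is therefore convenient to use the finite measure $Q_T=\exp\{-\|\Lambda\|_T\}P$, which is equivalent to $P$. We write $Q_T[Y]$ for the integral of $Y$.

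The law of a Cox process determines the law of its noise [15, Theorem 13.7]. We call this fact *uniqueness*. It extends to finite signed mixtures of Poisson laws, by moving negative parts to the other side of the equation. It also shows that a process which is Cox on every $(0,T]$ is Cox, because the directing laws are then consistent in $T$.

Let $\Lambda^{(t)}$ be the noise after time $t$, shifted to start at zero. A functional $A$ is *homogeneous of degree* $n\in\mathbb N^d$ if $A(c\Lambda)=c^nA(\Lambda)$ for every $c\in[0,\infty)^d$. The counts give direct access only to polynomial functionals of the noise. The next theorem also covers non-polynomial ones, such as $\Lambda_j^c(0,t]$.

**Theorem 1** (Markov property for homogeneous functionals). *Let an MCP be directed by $\Lambda$. For each accessible $n$ there is a law $P_n$ on noises with the following property. If $t>0$, if $A\ge0$ is a measurable functional of $\Lambda|_{(0,t]}$ that is homogeneous of degree $n$, and if $B\ge0$ is bounded and measurable, then*

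$$Q_t\big[A\,B(\Lambda^{(t)})\big]=Q_t[A]\,P_n[B]. \tag{3}$$

*Proof.* Write $Q=Q_t$, and abbreviate $B(\Lambda^{(t)})$ to $B$.

First let $A$ be a *monomial*, meaning a product of factors $\Lambda_j(I)$ with Borel sets $I\subset(0,t]$, of which $n_j$ have type $j$. On $\{N(t)=n\}$, let $\tilde A$ count the bijections from events to factors that send each event to a factor of its type whose set contains it. Put $\tilde A=0$ elsewhere. Then $E[\tilde A\mid\Lambda]=\exp\{-\|\Lambda\|_t\}A$.

Let $H$ be a bounded functional of the increments after $t$. Conditional independence and the Markov property give

$$Q\big[A\,E[H\mid\Lambda]\big]=E[\tilde AH]=Q[A]\,E[H\mid N(t)=n].$$

If $Q[A]>0$, the law of $\Lambda^{(t)}$ under $AQ/Q[A]$ therefore directs the increments of the chain started at $n$. By uniqueness, this law depends on neither $A$ nor $t$. Call it $P_n$. It is defined for every accessible $n$, since $Q[\Lambda(0,t]^n]=n!\,p_t(0,n)$. This proves (3) for monomials.

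In general, we may assume $n\neq0$. Let $J=\{j:n_j>0\}$. For $j\in J$ put $S_j=\Lambda_j(0,t]$ and, when $S_j>0$, put $U_j=\Lambda_j|_{(0,t]}/S_j$. A homogeneous functional of degree $n$ has the form $S^n\varphi(U)$.

Suppose first that $\varphi$ is a product of any number of factors $U_j(I)$. There is $l_0\in\mathbb N^J$, with positive coordinates, such that $S^l\varphi(U)$ is a monomial of degree $l$ for all $l\ge l_0$. These states $l$ are accessible because $Q[S^l]>0$. The monomial case gives

$$Q[S^l\varphi B]\,Q[S^l]=Q[S^l\varphi]\,Q[S^lB],\qquad l\ge l_0. \tag{4}$$

Use primes for a second copy of the noise. Restrict the signed measure $\varphi(U)(B-B')\,Q\otimes Q$ to the set where all $S_jS_j'>0$, and let $\sigma$ be its image under $x=SS'$. Equation (4) says that all moments of $x^{l_0}\sigma$ vanish. Since $2\sqrt{S_jS'_j}\le S_j+S'_j$ and $Q[\exp\|\Lambda\|_t]=1$, we have

$$\int\exp\Big\{2\sum_j\sqrt{x_j}\Big\}\,d|\sigma|<\infty .$$

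Map $x^{l_0}\sigma$ by $x\mapsto(\pm\sqrt{x_j})_j$ and average over the signs. The result has an exponential moment, and all its moments vanish. Its Fourier transform is analytic and hence zero. It follows that $\sigma=0$.

Thus (4) also holds for $l=n$, and this is (3) for $A=S^n\varphi(U)$. The monotone class theorem and monotone convergence extend it to all measurable $\varphi\ge0$. ∎

## 3. Markov counting processes directed by noise with a background

We first describe the candidate processes and construct their noises. We then prove that a noise with a background can produce no other MCP.

**Definition 2** (affine type). An MCP is of *affine type* if, for all $n$ and all $k\neq0$,

$$q(n,k)=\frac{m_{n+k}}{m_n}\Big[\sum_j b_j\mathbb I\{k=e_j\}+\int \frac{a^n\beta^k}{k!}\,\nu(da,d\beta)\Big], \tag{5}$$

$$\lambda(n)=\lambda(0)+\gamma\cdot n+\int(1-a^n)\,\nu(da,d\beta), \tag{6}$$

where:

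- $m_n=\int x^n\pi(dx)\in(0,\infty)$ for a probability measure $\pi$ on $[0,\infty)^d$;
- $b,\gamma\in[0,\infty)^d$;
- $\nu$ is a measure on $([0,1]^d\times[0,\infty)^d)\setminus\{(\mathbf 1,0)\}$ with $\int(|\mathbf 1-a|+|\beta|)\,d\nu<\infty$.

Since $\lambda(n)=\sum_kq(n,k)$, equation (6) is a compatibility condition between $\pi$ and the other parameters.

To construct the noise, fix $T$. Under a reference probability $P^0$, let $Z$ have law $\pi$. Let $\{(s_i,a_i,\beta_i)\}$ be an independent Poisson process with intensity $ds\otimes\nu$ and times in $(0,T]$. Set

$$X(t)=Z\exp\{-\gamma(T-t)\}\prod_{t<s_i\le T}a_i,\qquad \Lambda(dt)=bX(t)\,dt+\sum_i\beta_iX(s_i)\,\delta_{s_i}(dt). \tag{7}$$

The integrability condition on $\nu$ makes $\Lambda$ finite and gives $X(t)\to Z$ as $t\uparrow T$. At a point $(s,a,\beta)$, the ratio $\Lambda(0,t]/X(t)$, where defined, undergoes the affine map $z\mapsto az+\beta$. This explains the name.

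**Theorem 3** (sufficient condition for the Cox property). *Every MCP of affine type is Cox. On $(0,T]$, its noise has the law of (7) under the probability measure*

$$\exp\{\|\Lambda\|_T-\lambda(0)T\}\,P^0. \tag{8}$$

*Proof.* For the noise (7), the measures in (2) are

$$M_k(dt)=X(t)^k\Big[\sum_jb_j\mathbb I\{k=e_j\}\,dt+\sum_i\frac{\beta_i^k}{k!}\,\delta_{s_i}(dt)\Big].$$

Fix a path $(t_i,k_i)_{i\le r}$. A Poisson point $(s,a,\beta)$ contributes the factor $a^{n(s-)}$ to $\prod_iX(t_i)^{k_i}$. The exponential formula for Poisson processes and (6) therefore give

$$E^0\prod_iX(t_i)^{k_i}=m_{n_r}\exp\Big\{-\int_0^T\big[\lambda(n(s))-\lambda(0)\big]ds\Big\}.$$

Now compute $E^0\prod_iM_{k_i}(dt_i)$ on $t_1<\dots<t_r$. By the multivariate Mecke formula [15, Theorem 4.4], the expectation of a sum over distinct Poisson points is obtained by inserting those points and integrating against their intensity. A point inserted at $t_i$ contributes $a^{n_{i-1}}\beta^{k_i}/k_i!$. The $i$th factor thus supplies the bracket in (5), evaluated at $(n_{i-1},k_i)$.

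Since $m_{n_r}=\prod_im_{n_i}/m_{n_{i-1}}$, the measure $\exp\{-\lambda(0)T\}E^0\prod_iM_{k_i}(dt_i)$ equals (1). Integrating (2) against (8) therefore gives (1). Both (1) and (2) have total mass one, the former by non-explosion. Hence (8) is a probability measure, and it directs the MCP on $(0,T]$. ∎

**Theorem 4** (necessary and sufficient condition for noise with a background). *An MCP is directed by a noise with a background if, and only if, it is of affine type with all $b_j>0$. In that case one can take $b=\mathbf 1$, and $(\pi,\gamma,\nu)$ is then unique.*

*Proof.* Suppose the MCP is of affine type with all $b_j>0$. Since $m_{\mathbf 1}>0$, all coordinates of $Z$ are positive with positive probability. The noise in Theorem 3 then has a background.

For the converse, let the MCP be directed by a noise $\Lambda$ with a background.

*Step 1: separating the background events.* Realize $N=N^c+N^a$, where, given $\Lambda$, the summands are independent Poisson processes with mean measures $\Lambda^c$ and $\Lambda^a$. Call the events of $N^c$ *background events*. Almost surely, none of them coincides with another event.

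Let $G\ge0$ be a bounded functional of the path of $(N^c,N^a)$ on $(0,t]$. Given $\Lambda$ and $N(t)=n$, the law of this path depends only on the normalized measures $U_j$ with $n_j>0$. Hence

$$E[G\,\mathbb I\{N(t)=n\}\mid\Lambda]=\exp\{-\|\Lambda\|_t\}A,$$

with $A$ homogeneous of degree $n$. By Theorem 1, the conditional law of $\Lambda^{(t)}$ given the past of $(N^c,N^a)$ is $P_{N(t)}$.

It follows that $(N^c,N^a)$ is a time homogeneous Markov chain whose rates depend only on the sum $n$ of its two parts. Its total jump rate is $\lambda(n)$. Let $\rho_j(n)$ be its rate of background events of type $j$, and put $\rho_j(n)=0$ at inaccessible states. Compare (1) and (2) for paths consisting only of background events, of types $j_1,\dots,j_r$. On $t_1<\dots<t_r$ this gives

$$Q_T\Big[\prod_{i=1}^r\Lambda^c_{j_i}(dt_i)\Big]=\prod_{i=1}^r\rho_{j_i}(n_{i-1})\,\exp\Big\{-\int_0^T\lambda(n(s))\,ds\Big\}dt_1\cdots dt_r. \tag{9}$$

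*Step 2: the moment sequence.* Fix $j$. As $\Lambda_j^c$ has no atoms, (9) shows that its moment measures under $Q_T$ have continuous symmetric densities on $[0,T]^r$.

Let two intervals $I,I'$ shrink to a point $t\in[0,T]$, not necessarily containing it. For even $r$, expand

$$Q_T\Big[\big(\Lambda^c_j(I)/|I|-\Lambda^c_j(I')/|I'|\big)^r\Big].$$

Every mixed moment converges to the density at $(t,\dots,t)$, so the expression tends to zero. The averages therefore converge in every $L^r(Q_T)$ to a limit $Y_j(t)\ge0$. This limit does not depend on $T$, because $Q_T$ is equivalent to $P$.

Integrate (9) over disjoint ordered intervals shrinking to $0$, and divide by their lengths. With $n=n_r$, Hölder's inequality gives

$$Q_T[Y(0)^n]=\exp\{-\lambda(n)T\}\prod_i\rho_{j_i}(n_{i-1}).$$

So the product of rates depends only on $n$, and not on the order of the types. Call it $m_n$. Letting $T\downarrow0$ gives $m_n=E[Y(0)^n]$ by monotone convergence. Let $\pi$ be the law of $Y(0)$.

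The background assumption gives $Q_T[\prod_j\Lambda^c_j(0,T]]>0$ for some $T$. By (9), $m_{\mathbf 1}>0$. Hence $\pi$ charges $(0,\infty)^d$ and all $m_n$ are positive. All states are then accessible, and $\rho_j(n)=m_{n+e_j}/m_n$.

*Step 3: transition probabilities as moments.* Fix $0<u<T$ and $n,k,l\in\mathbb N^d$. For small $h$, consider the event that:

- $(0,h]$ contains $n$ background events and no other events;
- $N$ increases by $k$ on $(h,u]$;
- $(u,u+h]$ contains $l$ background events and no other events;
- $(u+h,T]$ contains no events.

By the Cox property, its probability is

$$\frac{Q_T\big[\Lambda^c(0,h]^n\,\Lambda(h,u]^k\,\Lambda^c(u,u+h]^l\big]}{n!\,k!\,l!}.$$

By Steps 1 and 2, the same probability is

$$\frac{h^{|n|+|l|}}{n!\,l!}\Big[m_n\,p_u(n,n+k)\,\frac{m_{n+k+l}}{m_{n+k}}\exp\{-\lambda(n+k+l)(T-u)\}+o(1)\Big].$$

Divide by $h^{|n|+|l|}$ and let $h\downarrow0$, using Hölder's inequality. Then let $T\downarrow u$. We obtain

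$$Q_u\big[Y(0)^n\Lambda(0,u]^kY(u)^l\big]=F_u(n,k)\,m_{n+k+l},\qquad F_u(n,k)=k!\,p_u(n,n+k)\frac{m_n}{m_{n+k}}. \tag{10}$$

For an integer $s\ge1$, take the image of the measure $Y(u)^{s\mathbf 1}Q_u/m_{s\mathbf 1}$ under

$$(a,\beta)=\big(Y(0)/Y(u),\ \Lambda(0,u]/Y(u)\big).$$

By (10), its $(n,k)$ moment equals $F_u(n,k)$ whenever all coordinates of $n+k$ are less than $s$. As $s\to\infty$, each moment is eventually constant. Tightness and uniform integrability give a finite measure $\kappa_u$ on $[0,\infty)^{2d}$ with

$$\int a^n\beta^k\,d\kappa_u=F_u(n,k)\qquad\text{for all }n,k.$$

Since $F_u(n,0)=\exp\{-u\lambda(n)\}\le1$ for all $n$, this measure is carried by $a\in[0,1]^d$.

*Step 4: the infinitesimal limit.* By the definition of $F_u$, the limit

$$\ell(f)=\lim_{u\downarrow0}u^{-1}\Big[\int f\,d\kappa_u-f(\mathbf 1,0)\Big]$$

exists for every polynomial $f(a,\beta)$, and

$$\ell(a^n)=-\lambda(n),\qquad \ell(a^n\beta^k)=k!\,q(n,k)\frac{m_n}{m_{n+k}}\quad(k\ne0). \tag{11}$$

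Apply Lemma 9 of Appendix A in the coordinates $z=(\mathbf 1-a,\beta)$, and write its drift vector as $c=(\gamma,b)$. Equations (11) become (6) and (5), so the MCP is of affine type. By Theorem 3 and uniqueness, $\Lambda_j^c$ has the law of $b_jX_j(t)\,dt$ under (8). Therefore $b_j>0$.

*Step 5: uniqueness of the parameters.* Replacing $Z$ by $bZ$ and $\beta$ by $\beta/b$ gives $b=\mathbf 1$. By (7) and (8), $\pi$ is then the law of $\lim_{h\downarrow0}\Lambda^c(T-h,T]/h$ under $\exp\{\lambda(0)T\}Q_T$. It is therefore determined by the MCP.

Equations (5) and (6) now determine all moments of the finite measures $z_i\nu+c_i\delta_0$, for $1\le i\le2d$. Summing (5) at $n=0$ gives

$$\iint(\exp\{x\cdot\beta\}-1)\,d\nu\,\pi(dx)\le\lambda(0).$$

Because $\pi$ charges $(0,\infty)^d$, these finite measures have exponential moments. They are thus determined by their moments, and so are $\gamma$ and $\nu$. ∎

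The classification shows when white noise is the only choice that keeps the Markov property.

**Corollary 5** (shape of the noise). *Let an MCP be directed by a noise $\Lambda$ with a background. Then each $\Lambda^c_j$ has a nondecreasing density. If $\Lambda$ also has stationary increments, it is a mixture of Lévy subordinators. For $d=1$ it is then a single subordinator.*

*Proof.* The first claim follows from (7).

Stationarity of the probability of seeing no events gives $E\exp\{-\lambda(N(t))\}=\exp\{-\lambda(0)\}$. All states are accessible and $\lambda(n)\ge\lambda(0)$, so $\lambda$ is constant. By (6), $\gamma=0$ and $a=\mathbf 1$ for $\nu$-almost every point.

Now $X\equiv Z$. Given $Z=x$, (8) is an exponential tilt of a subordinator, and hence is again the law of a subordinator. The law of $Z$ under (8) is $\exp\{T(\Psi(x)-\lambda(0))\}\pi(dx)$, where

$$\Psi(x)=b\cdot x+\int(\exp\{x\cdot\beta\}-1)\,d\nu .$$

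This law has mass one for both $T=1$ and $T=2$, which forces $\Psi=\lambda(0)$ almost everywhere under $\pi$. For $d=1$, $\Psi$ is strictly increasing where it is finite, so $\pi$ is a point mass. ∎

### 3.1. Univariate examples

**The Poisson gamma process.** This process from [5] has $q(n,k)=\tau^{-1}(1-p)^k/k$. It is of affine type with $\pi=\delta_1$, $b=\gamma=0$ and

$$\nu(da,d\beta)=\delta_1(da)\,(\tau\beta)^{-1}\exp\{-\beta/(1-p)\}\,d\beta .$$

**The negative binomial gamma process.** Count the births in a unit-rate linear birth process started from $\theta$ individuals. Subordinate it by a subordinator with drift $b$ and Lévy measure $\Pi$. The result is of affine type with $\pi=\mathrm{Gamma}(\theta,1)$ and $\gamma=b$. The measure $\nu$ is the image of $\exp\{-\theta y\}\Pi(dy)$ under $y\mapsto(\exp\{-y\},1-\exp\{-y\})$. A gamma subordinator gives the process of [5].

Here $\nu$ lies on the line $a+\beta=1$, where the integrals in (5) are those of Gnedin and Pitman's regenerative composition structures [11].

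**Simple processes.** If $\nu$ lies on $\beta=0$ and $b=1$, then $m_n=\lambda(0)\cdots\lambda(n-1)$. Such products of values of a Bernstein function were studied as moment sequences by Bertoin and Yor [1].

**Compound processes with non-white noise.** Let $q_0(k)=b\,\mathbb I\{k=1\}+\int\beta^k\nu_0(d\beta)/k!$ be summable over $k\geq1$. For $\theta>0$, set

$$q(n,k)=q_0(k)\,\frac{\theta+n}{\theta+n+k}.$$

Take $\pi=\mathrm{Beta}(\theta,1)$, so that $m_n=\theta/(\theta+n)$, and take

$$\nu=\delta_1\otimes\nu_0+\Big(\sum_{k\ge1}k\,q_0(k)\,a^{\theta+k-1}\,da\Big)\otimes\delta_0 .$$

Direct integration verifies (5) and (6). Every subordinated Poisson process thus has a closed-form family of variants that are both Markov and Cox, and whose rates depend on the count.

## 4. Markov counting processes directed by purely atomic noise

In this section $d=1$. Let $\mathcal R$ be the set of rational functions $R(x,y)$ with rational coefficients that have no poles and are positive on $[0,1]^2$. For $R\in\mathcal R$, let $N_R$ be the MCP with

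$$q(n,k)=\frac{R(2^{-n},2^{-n-k})}{k!},\qquad k\ge1. \tag{12}$$

Its total rate is bounded, and its jump sizes have exponential moments of every order.

**Theorem 6** (undecidability of the Cox property). *No algorithm decides, given $R\in\mathcal R$, whether $N_R$ is a Cox process. This remains true on a subfamily of $\mathcal R$ for which any directing noise consists of finitely many atoms in each bounded interval.*

We first turn the Cox property into a statement about coefficients. Put $g(x)=(1-x/2)^{-1}$. Call a polynomial $w(x,y)=\sum w_{ij}x^iy^j$ with rational coefficients *admissible* if

$$w_{00}=1,\qquad\sum_{(i,j)\ne(0,0)}|w_{ij}|\,4^{i+j}\le\tfrac16 .$$

Then $R_w(x,y)=w(x,y)g(y)/g(x)$ belongs to $\mathcal R$.

**Proposition 7** (coefficient criterion). *Let $w$ be admissible and $R=R_w$. Then $N_R$ is Cox if, and only if, for every $r\ge1$ all Taylor coefficients of*

$$H_r(x_1,\dots,x_r)=w(1,x_1)\,w(x_1,x_2)\cdots w(x_{r-1},x_r)\,g(x_r)$$

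*are nonnegative. The noise then consists of finitely many atoms in each bounded interval.*

*Proof.* Add null jumps to the chain by using (12) for $k=0$ as well. The total rate in state $n$ becomes $F(2^{-n})$, where

$$F(x)=\sum_{k\ge0}\frac{R(x,2^{-k}x)}{k!}.$$

We claim that $\phi=F(0)-F$ has nonnegative, summable Taylor coefficients. The function $g(2^{-k}x)/g(x)$ has constant term one. For $l\ge1$, its $l$th coefficient is

$$-(1-2^{-k})\,2^{-k(l-1)}\,2^{-l}.$$

These numbers are nonpositive, and they equal $-4^{-l}$ when $k=1$. For all $k,l\ge0$, the $l$th coefficient has modulus at most $2\cdot4^{-l}$. By admissibility, for $l\ge1$ the $l$th coefficient of $F$ is at most

$$-4^{-l}+\tfrac16\cdot2\cdot4^{-l}\sum_{k\ge0}\frac1{k!}<0,$$

and its modulus is $O(4^{-l})$. This proves the claim.

Fix $T$, and put $t_0=0$, $t_{r+1}=T$, $x_0=1$ and $H_0=g(1)$. By (1), the path law of the augmented chain, now with all $k_i\ge0$, is

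$$\frac{G_t(2^{-n_1},\dots,2^{-n_r})}{k_1!\cdots k_r!}\,dt_1\cdots dt_r,$$

where

$$G_t(x_1,\dots,x_r)=\frac{\exp\{-F(0)T\}}{g(1)}\,H_r(x_1,\dots,x_r)\,\exp\Big\{\sum_{i=0}^r(t_{i+1}-t_i)\phi(x_i)\Big\}. \tag{13}$$

Expand $G_t=\sum_{l\in\mathbb N^r}G_t[l]\,x^l$. For each $l$,

$$\prod_i(2^{-n_i})^{l_i}=\prod_iy_i^{k_i},\qquad y_i=2^{-(l_i+\dots+l_r)}.$$

Hence $N_R$ on $(0,T]$ is a signed mixture of Poisson processes. The mean measure $\sum_iy_i\delta_{t_i}$ receives the weight

$$\exp\{y_1+\dots+y_r\}\,G_t[l]\,dt_1\cdots dt_r. \tag{14}$$

This signed measure is finite. Indeed, $y_i\le1$, the ordered times have volume $T^r/r!$, and $\sum_l|G_t[l]|\le C^{r+1}$ for a constant $C$ depending only on $T$ and $w$.

The mean measure determines $(r,t,l)$. By uniqueness for signed mixtures, $N_R$ is Cox on $(0,T]$ exactly when $G_t[l]\ge0$ for all $r,l$ and almost all $t$. In that case (14) is the law of its noise.

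If every $H_r$ has nonnegative coefficients, then so does (13), by the claim. Conversely, $G_t[l]$ is continuous in $t$. As all $t_i\uparrow T$, it converges to a positive multiple of the corresponding coefficient of $H_r$. ∎

We next recall the undecidability result that we use. A *probabilistic automaton* consists of rational stochastic $s\times s$ matrices $A_0,\dots,A_{p-1}$, a rational initial distribution $\alpha$, and a set of accepting states. For a word $\tau=\tau_1\cdots\tau_r$, put $A_\tau=A_{\tau_1}\cdots A_{\tau_r}$. The *acceptance probability* of $\tau$ is the mass that $\alpha A_\tau$ gives to the accepting states.

By a theorem of Condon and Lipton [7], in the form given by Madani, Hanks and Condon [16], no algorithm distinguishes the following two cases, even when one of them is promised to hold:

- **(a)** every word has acceptance probability at most $1/4$;
- **(b)** some word has acceptance probability at least $3/4$.

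Matrix products have been used to prove undecidability of other positivity problems, for example in [9]. The extra obstacle here is that $w$ is scalar, so the matrices must be coefficients of a matrix polynomial of rank one. This creates unwanted coefficients. We arrange for each of them to restart the automaton, up to a small error.

*Proof of Theorem 6.* Take an automaton satisfying (a) or (b). The empty word can be checked directly. We may then add a new, non-accepting initial state whose row for the letter $\sigma$ is $\alpha A_\sigma$. This leaves the acceptance probabilities of nonempty words unchanged.

Let $v$ be the column vector equal to $-1$ on accepting states and $1$ elsewhere. Then $\alpha v=1$. In case (a), $\alpha A_\tau v\ge1/2$ for every word $\tau$. In case (b), $\alpha A_\tau v\le-1/2$ for some $\tau$.

We use the $\ell^1$ norm for rows, the maximum norm for columns, and the maximum absolute row sum for matrices. Here $e_1,\dots,e_s$ denote the unit columns.

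*Construction.* Put $D=p(ps+1)$ and $\eta=1/(24(ps+2))$. Choose a bijection $(\sigma,i)\mapsto j(\sigma,i)$ from $\{0,\dots,p-1\}\times\{1,\dots,s\}$ onto $\{p,2p,\dots,D-p\}$. Let

$$K=\{0,\dots,D-1\}\cup\{2D+p,\dots,3D+p-1\}.$$

Define a column polynomial and a row polynomial by

$$h(x)=(1+x^D)\,v+\eta\sum_{\sigma,i}x^{j(\sigma,i)}A_\sigma e_i,\qquad f(x)=\sum_{l\in K}x^l\,\alpha+\eta\sum_{\sigma,i}x^{2D+\sigma-j(\sigma,i)}e_i^{\top}.$$

Within each polynomial, the displayed exponents are distinct. Write $h(x)f(x)=\sum_{l=0}^{4D+p-1}B_lx^l$. We claim that

$$B_{2D+\sigma}=\eta^2A_\sigma\quad(0\le\sigma<p),\qquad B_l=v\alpha+E_l\ \text{ with }\ \|E_l\|\le\tfrac1{24}\quad\text{for the other }l. \tag{15}$$

Every exponent of $h$ is a multiple of $p$ in $[0,D]$. To give the total $2D+\sigma$, the exponent of $f$ must therefore lie in $[D,2D+p-1]$ and be congruent to $\sigma$ modulo $p$. This interval misses $K$. The exponent is thus $2D+\sigma-j(\sigma,i)$ for some $i$, and its partner in $h$ is $j(\sigma,i)$. Summing over $i$ gives $\eta^2A_\sigma\sum_ie_ie_i^\top=\eta^2A_\sigma$.

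Each other exponent in $[0,4D+p-1]$ occurs exactly once in $(1+x^D)\sum_{l\in K}x^l$, which gives the term $v\alpha$. There are at most $ps+2$ further terms, each of norm at most $\eta$. This proves (15).

Now set $w(x,y)=f(\varepsilon x)h(\varepsilon y)$. Its constant term is $\alpha v=1$, so we can compute a rational $\varepsilon\in(0,1/2]$ for which $w$ is admissible. Each nonzero coefficient of $H_r$ is a positive multiple of

$$f(\varepsilon)\,B_{l_1}\cdots B_{l_{r-1}}\,z_{l_r},\qquad z_l=\sum_{i\le l}(2\varepsilon)^ih_i, \tag{16}$$

where $h_i$ is the coefficient of $x^i$ in $h$. The two end vectors satisfy

$$\|f(\varepsilon)-c\,\alpha\|\le\tfrac1{24},\qquad\|z_l-c_l\,v\|\le\tfrac1{24}$$

for some numbers $c,c_l\ge1$.

*Case (a).* Let $\mathcal C$ be the set of positive multiples of rows $\xi$ with $\|\xi-\alpha\|\le1/6$. It contains $f(\varepsilon)$. For such a row $\xi$ and any word $\tau$, including the empty word,

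$$\xi A_\tau v\ge\tfrac13,\qquad\|\xi A_\tau\|\le\tfrac76 .$$

Thus $\xi A_\tau(v\alpha+E_l)$ differs from $(\xi A_\tau v)\alpha$ by at most $7/144$ in norm. Since $7/144\le\frac13\cdot\frac16$, this row lies in $\mathcal C$. Also $\xi A_\tau z_l\ge\frac13-\frac7{144}>0$.

Split the product (16) after each factor of the form $v\alpha+E_l$. By induction, the row obtained at each split lies in $\mathcal C$, and the final scalar is positive. By Proposition 7, $N_{R_w}$ is Cox.

*Case (b).* Choose $\tau$ with $\alpha A_\tau v\le-1/2$, and let $r-1$ be its length. Take $l_i=2D+\tau_i$ for $i<r$, and $l_r=0$. The corresponding coefficient of $H_r$ is a positive multiple of

$$f(\varepsilon)A_\tau v\le-\tfrac12+\tfrac1{24}<0.$$

By Proposition 7, $N_{R_w}$ is not Cox.

The function $R_w$ is computable from the automaton. An algorithm for the Cox property would therefore distinguish (a) from (b), which is impossible. The statement about the noise is part of Proposition 7. ∎

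Theorem 6 does not by itself say that (5) and (6) fail for some Cox process. The following example, proved in Appendix B, shows that they do. It rests on the classical identity $(1+x)(1+x^2+x^4)=(1+x^3)(1+x+x^2)$.

**Proposition 8** (a Cox process that is not of affine type). *Let*

$$w_0(x,y)=1+y+xy(1-x+x^2)(1+y+y^2),$$

*and let $w(x,y)=w_0(\varepsilon x,\varepsilon y)$, with a rational $\varepsilon>0$ small enough that $w$ is admissible. Then $N_{R_w}$ is Cox but is not of affine type.*

## 5. Discussion

An MCP of affine type has two exact interpretations. In one, past events change the rates of future batches of events. In the other, events have no influence at all, and the environment is (7)–(8). No test based only on the counts can separate these interpretations. The laws $P_n$ link them, in the manner of the intertwinings of Rogers and Pitman [18].

The proofs suggest why a background matters. By Theorem 1, a homogeneous functional of the past noise affects the future only through its degree. A background provides a unit of scale, $Y(t)$, that can be read from either side of time $t$. Dividing by this unit produces the positive measures $\kappa_u$. With isolated atoms there is no such common unit. Positivity must then be checked along arbitrarily long strings of atoms, and these strings can carry out a computation.

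The results have a definite scope. They concern time homogeneous processes with a fixed initial state, and noise that acts on Poisson rates. Noise on the rate of a linear birth process also falls within it, since that process is Cox [13] and remains so under an independent time change. We have not treated noise on death processes or on general nonlinear rates. For $d\ge2$, Theorem 4 does not cover noises in which only some components have a continuous part. Finally, Theorem 6 excludes a general decision procedure, but individual models can still be settled, as Theorem 3 and Proposition 8 illustrate.

## Appendix A. A lemma for Theorem 4

This is the usual compactness argument behind Lévy–Khintchine formulas.

**Lemma 9** (small-time limits of moments). *Let $\kappa_u$, $u>0$, be finite measures with finite moments on a closed set $C\subset[0,\infty)^p$ containing $0$. Suppose that $\ell(f)=\lim_{u\downarrow0}u^{-1}[\int f\,d\kappa_u-f(0)]$ exists and is finite for every polynomial $f$. Then there are $c\in[0,\infty)^p$ and a measure $\nu$ on $C\setminus\{0\}$, with $\int|z|^r\,d\nu<\infty$ for all $r\ge1$, such that every polynomial $f$ satisfies*

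$$\ell(f)=\ell(1)f(0)+c\cdot\nabla f(0)+\int\big(f-f(0)\big)\,d\nu .$$

*Proof.* For each $i$, all moments of the positive measure $z_i\kappa_u/u$ converge as $u\downarrow0$. Along a common subsequence, these measures converge weakly, together with all their moments, to finite measures $\sigma_i$ on $C$. The limits satisfy $z_j\sigma_i=z_i\sigma_j$.

Put $c_i=\sigma_i(\{0\})$, and put $\nu=|z|^{-1}\sum_j\sigma_j$ on $C\setminus\{0\}$. Then $\sigma_i=c_i\delta_0+z_i\nu$, which gives the integrability statement. For any monomial $z^n$ we have $\ell(z_iz^n)=\int z^n\,d\sigma_i$. This is the required formula for nonconstant monomials. It is immediate for constants, and linearity completes the proof. ∎

## Appendix B. Proof of Proposition 8

Write $w_0(x,y)=f(x)h(y)$, with $f(x)=(1,\ x-x^2+x^3)$ and $h(y)=(1+y,\ y+y^2+y^3)^\top$. Then

$$h(x)f(x)=\begin{pmatrix}1+x&x+x^4\\ x+x^2+x^3&x^2+x^4+x^6\end{pmatrix}.$$

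This matrix and $h(\varepsilon x)g(x)$ have nonnegative coefficients, and $f(\varepsilon)\ge0$. Every $H_r$ therefore has nonnegative coefficients, and the process is Cox by Proposition 7.

Suppose that it is also of affine type. By uniqueness, (7)–(8) and (14) describe the same noise. This noise consists of finitely many atoms, so $b=0$ and $\nu(\beta>0)<\infty$.

Normalize $Q_T$ on the event that there are exactly six atoms in $(0,T]$. Call their sizes $y_1,\dots,y_6$ in time order, and put $L_i=\log_2(y_{i+1}/y_i)$. By (13) and (14), the event has mass of exact order $T^6$ as $T\downarrow0$. The limiting generating function of $(L_2,\dots,L_5)$ is proportional to

$$w(1,x_2)\,w(x_2,x_3)\,w(x_3,x_4)\,w(x_4,x_5)\,w(x_5,1). \tag{17}$$

Now compute the same limit from (7). Seven or more points with $\beta>0$ have probability $O(T^7)$. The total factor contributed by $\gamma$ and by the points with $\beta=0$ tends to one in probability, independently of the other points. In the limit there are thus six points with $\beta>0$. The last five have independent marks, distributed as $\nu$ normalized on $\{a>0,\beta>0\}$. Hence

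$$L_i=V_i+W_{i+1},\qquad V_i=-\log_2\beta_i,\quad W_i=\log_2(\beta_i/a_i),$$

where the pairs $(W_i,V_i)$, $2\le i\le6$, are independent and identically distributed.

By (17), $L_2$ takes finitely many values in $\mathbb N$, including $0$. Its independent summands therefore have finite supports. After transferring a constant between them, both take values in $\mathbb N$ and have minimum $0$. Thus $\tilde w(x,y)=E[x^Wy^V]$ is a polynomial with nonnegative coefficients, and (17) is proportional to the same product formed from $\tilde w$.

Put $x_2=x_5=0$. Since $w(0,x)=1+\varepsilon x$ and $w(y,0)=1$, there is $C>0$ such that

$$\tilde w(0,x)\,\tilde w(x,y)\,\tilde w(y,0)=C(1+\varepsilon x)\,w(x,y).$$

Taking $y=0$ shows that one of $\tilde w(0,x)$ and $\tilde w(x,0)$ is constant, while the other is proportional to $1+\varepsilon x$.

If $\tilde w(x,0)$ is constant, then $\tilde w$ is a positive multiple of $w$. This is impossible, because the coefficient of $x^2y$ in $w$ is negative.

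Otherwise, $1+\varepsilon y$ divides $w(x,y)$. This is also impossible, because $w_0(x,-1)=-x(1-x+x^2)$ is not the zero polynomial. ∎
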